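# Sharp confidence limits for the Kullback–Leibler divergence between a smooth positive density and an exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract** Lee and Park (2006) obtained root-$n$ normal limits for two estimators of the minimal Kullback–Leibler divergence between a density and an exponential family. These limits degenerate when the model is correct. We consider densities on a cube that are bounded away from zero, satisfy a low-order Hölder condition, and have a square root in a known Sobolev ball of arbitrary positive order. We construct an estimator with a nondegenerate normal approximation that holds uniformly over this class, at every distance from the model. At densities interior to the class, we then find the exact asymptotic length of the shortest uniformly valid confidence interval with prescribed errors in its two tails, and we attain it. We also derive the null limit of the estimators of Lee and Park for positive densities on an interval, under a stronger bandwidth condition than theirs.

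**Keywords** Kullback–Leibler divergence · Confidence interval · Exact constant · U-statistic · Local likelihood

## 1 Introduction

A parametric model is seldom exactly true, so it is useful to know how far from the truth it lies. A lower confidence limit for this distance can show that the model is inadequate, and an upper limit can certify that it is close. Both are needed most when the model is nearly correct. Ordinary first-order asymptotics fail there, because the influence function of the distance vanishes on the model.

For a density $g$ and a model $\mathcal F=\{f(\cdot,\theta):\theta\in\Omega\}$, $\Omega\subset\mathbb R^p$, we study

$$D(g)=\min_{\theta\in\Omega}D(g,f(\cdot,\theta)),\qquad D(g,f)=\int g\log(g/f). \tag{1}$$

Let $\theta^G$ be the minimiser, and put $\ell_g=\log\{g/f(\cdot,\theta^G)\}$ and $\sigma^2(g)=\operatorname{var}_g\ell_g(X)$. Lee and Park (2006) estimated $D(g)$ by local likelihood, for compactly supported univariate densities with $p$ continuous derivatives. When $h\to0$ and $nh^2/(\log n)^2\to\infty$, their leave-one-out estimator with bandwidth $h$ is asymptotically normal, with bias of order $h^p$ and variance $\sigma^2(g)/n$. The result concerns a fixed $g$. Their Remark 2.2 leaves the case $g\in\mathcal F$ open.

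For smooth integral functionals of a positive density of smoothness $s$ in dimension $d$, the minimax rate is $n^{-1/2}+n^{-4s/(4s+d)}$, and efficient estimation is possible when $s>d/4$. See Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996), Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Robins et al. (2016) proved asymptotic normality of quadratic estimators below this threshold. Berrett et al. (2019) and Han et al. (2020) treated entropy for densities that approach zero, a case we do not cover. Liu and Lindsay (2009) used (1) as an index of fit for multinomial models, and Kania et al. (2025) gave separation rates for related tolerant testing problems.

Less is known about exact constants outside the root-$n$ regime. Ermakov (1994, 2003) found them for tests of exact fit. Donoho and Nussbaum (1990) found them for the best *quadratic* estimator of a quadratic functional in white noise. To our knowledge, no exact bound over all confidence procedures for $D(g)$ is available when $s\le d/4$, or in the transition between a correct and a misspecified model.

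We obtain such a bound and attain it, for exponential families and every $s>0$ and $d\ge1$. The density lives on $[0,1]^d$, is bounded away from zero, and has a Hölder exponent above $sd/(4s+d)$. Its square root lies in a known Sobolev ball of order $s$. Suppose that the upper and lower limits may fail with probabilities $\alpha$ and $\beta$, uniformly over this class. At densities interior to the class, the shortest length that can be achieved with probability tending to one is asymptotically

$$R_n(g)=\min_{k>0}\left\{2\Lambda(g)k^{-\nu}+z\sqrt{\frac{\sigma^2(g)}{n}+\frac{\kappa k}{n^2}}\right\},\qquad \nu=\frac{2s}{d},\quad \kappa=\frac{\nu^2}{(\nu+1)(2\nu+1)}. \tag{2}$$

Here $z=z_\alpha+z_\beta$ with $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\Lambda(g)$ is the squared radius of the ball minus the squared Sobolev norm of $\sqrt g$. One interval attains (2) at all these densities simultaneously.

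Several ingredients are borrowed. Correction of a pilot estimator by quadratic and cubic U-statistics comes from the work on integral functionals cited above. Our weights and random-sign priors are of the kind used by Donoho and Nussbaum (1990), Ermakov (1994) and Ingster and Suslina (2003). The optimality criterion follows the theory for linear functionals in Donoho (1994) and Armstrong and Kolesár (2018). The second moment argument that identifies a likelihood ratio is adapted from Janson (1995).

Section 2 presents the estimator, its uniform limit theorem and the optimality result. Section 3 addresses the question of Lee and Park for their own estimators. The proofs are in the Appendix.

## 2 Estimation of Kullback–Leibler divergence

Let $X_1,\dots,X_n$ be independent with density $g$ on $\mathcal X=[0,1]^d$, and let

$$f(x,\theta)=\mu(x)\exp\{t(x)^{\mathrm T}\theta-\psi(\theta)\}. \tag{3}$$

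An exact constant requires a specific Sobolev norm. Fix an orthonormal basis $\{\phi_j\}$ of $L^2(\mathcal X)$ and positive numbers $\lambda_j\sim j^\nu$. Write $v_j=\langle v,\phi_j\rangle$ and $\|v\|_\lambda^2=\sum_j\lambda_jv_j^2$. Under assumption (C2) of the Appendix, which smooth wavelet bases satisfy, this is an equivalent norm on the Sobolev space $H^s$.

With $r=\sqrt g$, our class of densities is

$$\mathcal G=\{g:\ \|r\|_\lambda^2\le L,\ \ \|r\|_{C^a}\le M,\ \ \inf r\ge1/M\},\qquad \frac{sd}{4s+d}<a<s, \tag{4}$$

where $C^a$ is the Hölder space. Thus $\Lambda(g)=L-\|r\|_\lambda^2$. If $s\ge0.7d$, Sobolev embedding makes the Hölder constraint redundant for suitable $a$ and $M$.

We call a sequence of densities $g_n$ *interior* if $\sqrt{g_n}$ converges in $H^s$ and in $C^a$ to a function satisfying the three constraints in (4) strictly. This includes a fixed density satisfying them strictly, whether or not it belongs to $\mathcal F$. It also includes alternatives that approach such a density in these norms at any speed.

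### 2.1 Definition of estimators

Put

$$m=n^{d/(2s+d)},\quad k_0=n^{2d/(4s+d)},\quad J=\sqrt{mk_0},\quad \rho_n=n^{-4s/(4s+d)}=k_0^{-\nu}=\sqrt{k_0}/n. \tag{5}$$

The smoothing parameter $k$ ranges over $\mathcal K_n=[k_0/\log n,\ n^2/\log n]$. It corresponds to a bandwidth $h=k^{-1/d}$. Let $\Pi_q$ be the orthogonal projection onto the first space of dimension at least $q$ in a sufficiently smooth boundary-corrected wavelet multiresolution on $\mathcal X$. Denote its kernel by $\Pi_q(x,y)$.

Let $N=n-\lceil n/\log n\rceil$, and reserve $X_{N+1},\dots,X_n$ as a pilot sample. Define

$$\widehat g=\frac1{n-N}\sum_{i>N}\Pi_m(\cdot,X_i),\qquad \widehat r=\sqrt{\widehat g},$$

replacing $\widehat g$ by 1 if it takes a value outside $[1/(2M^2),2M^2]$. In either case $\widehat g$ is a density. Let $\widehat\theta$ be the maximum likelihood estimator based on $X_1,\dots,X_N$.

Take $w_j=1$ for $j\le J$ and $w_j=(1-\lambda_jk^{-\nu})_+$ for $j>J$. Put $Y_j=\phi_j/\widehat r-\langle\phi_j,\widehat r\rangle$ and $V_i=\Pi_J(\cdot,X_i)-\widehat g$. With sums over distinct $i_1,i_2,i_3\le N$, define

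$$U_2=\frac{1}{N(N-1)}\sum_{i_1,i_2}\sum_jw_jY_j(X_{i_1})Y_j(X_{i_2}),\qquad U_3=\frac{1}{N(N-1)(N-2)}\sum_{i_1,i_2,i_3}\int\frac{V_{i_1}V_{i_2}V_{i_3}}{\widehat g^{\,2}}.$$

Our estimator is

$$\widehat D_k=\frac1N\sum_{i=1}^N\log\frac{\widehat g(X_i)}{f(X_i,\widehat\theta)}+\frac12U_2-\frac16U_3. \tag{6}$$

For the confidence limits, fix $\alpha,\beta\in(0,1/2)$ and write

$$\tau_k^2(g)=\frac{\sigma^2(g)}n+\frac{\kappa k}{n^2},\qquad \widehat\Lambda=\Big(L-\sum_{j\le\log n}\lambda_j\widehat r_j^{\,2}\Big)_++\frac1{\log n}.$$

Let $\widehat k$ minimise $2\widehat\Lambda k^{-\nu}+z\tau_k(\widehat g)$ over $\mathcal K_n$, and set

$$\underline D_n=\widehat D_{\widehat k}-z_\beta\tau_{\widehat k}(\widehat g),\qquad \overline D_n=\widehat D_{\widehat k}+2\widehat\Lambda\widehat k^{-\nu}+z_\alpha\tau_{\widehat k}(\widehat g). \tag{7}$$

### 2.2 Theoretical properties

Define $B_k(g)=2\sum_j(1-w_j)r_j^2$, so that $0\le B_k(g)\le2Lk^{-\nu}$. Put $Z_j=Y_j-\int Y_jg$ and $Q(x,y)=\sum_jw_jZ_j(x)Z_j(y)$, and let

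$$S_n=\frac1N\sum_{i\le N}\{\ell_g(X_i)-D(g)\}+\frac1{N(N-1)}\sum_{i'<i\le N}Q(X_{i'},X_i).$$

In the Appendix we define an event $\mathcal E_n$ for the pilot sample with $\inf_{\mathcal G}P_g(\mathcal E_n)\to1$. Conditionally on that sample, and uniformly over $\mathcal E_n$, $g\in\mathcal G$ and $k\in\mathcal K_n$, we prove

$$\widehat D_k=D(g)-B_k(g)+S_n+o_p\{\tau_k(g)\}, \tag{8}$$

$$S_n/\tau_k(g)\longrightarrow N(0,1), \tag{9}$$

$$\tau_k(\widehat g)/\tau_k(g)\longrightarrow1. \tag{10}$$

These relations give the first theorem.

**Theorem 2.1** *Under (C1)–(C3) of the Appendix,*

$$\sup_{g\in\mathcal G}\ \sup_{k\in\mathcal K_n}\ \sup_x\left|P_g\left\{\frac{\widehat D_k-D(g)+B_k(g)}{\tau_k(g)}\le x\right\}-\Phi(x)\right|\longrightarrow0.$$

*This remains true if $k\in\mathcal K_n$ is chosen from the pilot sample, and if $\tau_k(g)$ is replaced by $\tau_k(\widehat g)$.*

For $s>d/4$ and $k=k_0$, we obtain $\sqrt n\{\widehat D_k-D(g)\}\to N(0,\sigma^2(g))$. This is the limit in Theorem 2.2 of Lee and Park (2006), with no bias term. In one dimension it needs $s>1/4$ in place of $p$ derivatives. When $s=p$, the bias is $O(h^{2p})$ in place of order $h^p$.

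If $g\in\mathcal F\cap\mathcal G$, then (C1) and (C2) give $B_k(g)=O(k^{-\nu}J^{-2(s_1-s)/d})=o(\sqrt k/n)$, and so $n\widehat D_k/\sqrt{\kappa k}\to N(0,1)$. If $k/k_0\to\infty$, the bias can be dropped uniformly over $\mathcal G$. The limits (7) allow for the bias instead of undersmoothing.

**Theorem 2.2** *Under (C1)–(C3),*

$$\limsup_n\sup_{g\in\mathcal G}P_g\{\overline D_n<D(g)\}\le\alpha,\qquad \limsup_n\sup_{g\in\mathcal G}P_g\{\underline D_n>D(g)\}\le\beta. \tag{11}$$

*Along every interior sequence $g_n$, the ratio $(\overline D_n-\underline D_n)/R_n(g_n)$ tends to one in probability.*

The next theorem shows that the constant cannot be improved, even by a procedure designed for one particular sequence.

**Theorem 2.3** *Assume (C1)–(C3). Let $\overline T_n$ be any upper limit with the first property in (11). For every interior sequence $g_n$ and every $0<c<1$,*

$$\liminf_nP_{g_n}\{\overline T_n-D(g_n)\ge cR_n(g_n)\}\ge\Phi(z_\alpha-cz)>\beta. \tag{12}$$

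*If $\underline T_n$ is any lower limit with the second property in (11), it follows that*

$$\liminf_nP_{g_n}\{\overline T_n-\underline T_n\ge cR_n(g_n)\}\ge\Phi(z_\alpha-cz)-\beta>0.$$

To interpret the bound, note that $\ell_g$ is uniformly bounded and $E_ge^{-\ell_g}=1$. The identities $D(g)=E_g(e^{-\ell_g}-1+\ell_g)=\log E_ge^{-(\ell_g-D(g))}$ then give $\sigma^2(g)\asymp D(g)$. Hence $R_n\asymp\sqrt{D(g_n)/n}+\rho_n$ along interior sequences, and there are three regimes.

1. If $D(g_n)/(n\rho_n^2)\to\infty$, then $R_n\sim z\sigma(g_n)/\sqrt n$, the classical efficiency bound.
2. If $D(g_n)/(n\rho_n^2)\to0$, then
$$R_n\sim(2\nu+1)\{2\Lambda(g_n)\}^{1/(2\nu+1)}\left(\frac{z\sqrt\kappa}{2\nu n}\right)^{2\nu/(2\nu+1)}.$$
This covers a correct model for all $s$, and every interior sequence when $s<d/4$.
3. If $D(g_n)\asymp n\rho_n^2$, all three terms in (2) contribute. This includes a fixed misspecified density when $s=d/4$.

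**Remark 2.1** The exact result controls the two tails separately and concerns length in probability. An interval required only to have coverage $1-\alpha$ satisfies (11) with $\beta=\alpha$. Among such intervals, (7) with errors $\alpha/2$ is therefore optimal within the factor $z_{\alpha/2}/z_\alpha$, which is below 1.2 at $\alpha=0.05$. We make no claim about expected length or adaptation to unknown $s$ and $L$.

## 3 Local likelihood estimators under the model

Let $d=1$, and write $\mathbb P_n$ for the empirical mean. For a kernel $K$, put $K_x=K\{(\cdot-x)/h\}$, $v_\theta=E_\theta K_x$ and $\dot\ell_\theta=t-\psi'(\theta)$. The local likelihood equation used by Lee and Park (2006) is

$$\mathbb P_n(\dot\ell_\theta K_x)=\left\{1-\gamma(v_\theta)+\gamma(v_\theta)\frac{\mathbb P_nK_x}{v_\theta}\right\}E_\theta(\dot\ell_\theta K_x), \tag{13}$$

where $\gamma$ is a given function. A root $\widehat\theta^L(x)$ defines $\widehat g^L(x)=f(x,\widehat\theta^L(x))$. Let $\widehat\theta^G$ be the maximum likelihood estimator, and let the subscript $-i$ indicate deletion of $X_i$. Their estimators are

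$$\widehat D_{1n}=\int\widehat g^L\log\frac{\widehat g^L}{f(\cdot,\widehat\theta^G)},\qquad \widehat D_{2n}=\frac1n\sum_{i=1}^n\log\frac{\widehat g^L_{-i}(X_i)}{f(X_i,\widehat\theta^G_{-i})}.$$

Let $\mathbf p(v)=(1,v,\dots,v^{p-1})^{\mathrm T}$, $e_0=\mathbf p(0)$ and $\mathbf N_x=\int_{-x}^1\mathbf p\mathbf p^{\mathrm T}K$. For $y\ge0$, define

$$W(y)=\int_0^\infty e_0^{\mathrm T}\mathbf N_x^{-1}\mathbf p(y-x)K(y-x)\,dx-1.$$

For $K$ supported on $[-1,1]$, this vanishes when $y\ge2$. Under the conditions of the next theorem we show that, for $j=1,2$,

$$\widehat D_{jn}=(\mathbb P_n-E_g)\big[W(X/h)+W\{(1-X)/h\}\big]+o_p\big(\sqrt{h/n}\big). \tag{14}$$

**Theorem 3.1** *Let $g=f(\cdot,\theta_0)$ and assume (C4) and (C5). Suppose $h\to0$ and $nh^{2p-1}/(\log n)^2\to\infty$. With probability tending to one, (13) and its leave-one-out versions have roots in a sufficiently small fixed neighbourhood of $\theta_0$, for all $x\in[0,1]$. For any measurable choice of such roots,*

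$$\sqrt{n/h}\;\widehat D_{jn}\longrightarrow N\Big(0,\ \{g(0)+g(1)\}\int_0^2W^2\Big),\qquad j=1,2,$$

*and the limiting variance is positive.*

The null limit is thus a boundary effect, arising because $\widehat g^L$ does not integrate to one. Our bandwidth condition is stronger than that of Lee and Park. We use it to keep the whole vector $\widehat\theta^L(x)$ near $\theta_0$. Under it, the error $\sqrt{h/n}$ is of larger order than $n^{-p/(2p-1)}$, whereas Theorem 2.1 with $s=p$ and $k=k_0$ gives $n^{-4p/(4p+1)}$.

## 4 Appendix

### A.1 Assumptions and auxiliary facts

Section 2 uses the following assumptions, for some $s_1>s$.

**(C1)** $\Omega$ is compact and convex. The functions $\log\mu,t_1,\dots,t_p$ belong to $H^{s_1}\cap C^a$, and $1,t_1,\dots,t_p$ are linearly independent.

**(C2)** For $s'\in\{s,s_1\}$, $\sum_jj^{2s'/d}v_j^2\asymp\|v\|_{H^{s'}}^2$. For each partial derivative $\partial^l$ of order $0\le l\le\lceil s\rceil$, $\sup_x\sum_{j\le k}|\partial^l\phi_j(x)|^2\le Ck^{1+2l/d}$.

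**(C3)** The constants $s,a,L,M$ in (4) are fixed, $a$ is not an integer, and $sd/(4s+d)<a<s$.

Sufficiently smooth boundary-corrected wavelets, ordered by level, satisfy (C2). Section 3 uses the next two assumptions.

**(C4)** $\mathcal X=[0,1]$, $p\ge2$, and $\theta_0$ is interior to the compact convex set $\Omega$. The functions $\log\mu$ and $t$ have $p$ continuous derivatives on $[0,1]$. The matrix $\mathbf U(x,\theta)$ with columns $\dot\ell_\theta^{(i)}(x)/i!$, $0\le i<p$, is invertible at $\theta_0$ for every $x$.

**(C5)** $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere. The function $\gamma$ is continuously differentiable near zero, and $\gamma(0)\ne1$.

We use two groups of standard facts. First, let $\|\cdot\|$ be the norm of $C^a$ or of $H^{s'}$, $s'>0$. Then

$$\|vv'\|\le C(\|v\|_\infty\|v'\|+\|v'\|_\infty\|v\|),\qquad \|F(v)\|\le C(1+\|v\|), \tag{15}$$

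where in the second inequality $v$ takes values in a fixed compact interval near which $F$ is smooth. See Bahouri et al. (2011, Sect. 2.8); the inequalities pass to the cube by extension.

Second, the ranges of $\Pi_q$ are nested and contain the constants. Moreover, for $0\le s'\le s''\le s_1$,

$$\begin{gathered}|\Pi_q(x,y)|\le Cq\,1\{|x-y|\le Cq^{-1/d}\},\qquad \|\Pi_qv\|_{H^{s''}}\le Cq^{(s''-s')/d}\|v\|_{H^{s'}},\\ \|v-\Pi_qv\|_2\le Cq^{-s/d}\|v\|_{H^s},\qquad \|v-\Pi_qv\|_\infty\le Cq^{-a/d}\|v\|_{C^a}.\end{gathered} \tag{16}$$

See Cohen et al. (1993) and Giné and Nickl (2016, Sect. 4.3).

By (C1), $\psi$ is strongly convex on $\Omega$. The maximiser $\theta(y)$ of $\theta^{\mathrm T}y-\psi(\theta)$ is therefore Lipschitz in $y$, and

$$0\le\max_{\theta\in\Omega}\{\theta^{\mathrm T}y'-\psi(\theta)\}-\{\theta(y)^{\mathrm T}y'-\psi(\theta(y))\}\le C|y'-y|^2. \tag{17}$$

Let $g$ and $g'$ be densities with values in a fixed compact subset of $(0,\infty)$. Then

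$$D(g')-D(g)=\int(g'-g)\ell_g+D(g',g)+O\Big(\Big|\int t\,(g'-g)\Big|^2\Big), \tag{18}$$

$$|\sigma(g')-\sigma(g)|\le C\|g'-g\|_2+C\sigma(g)\|g'-g\|_\infty. \tag{19}$$

Here (18) follows from (17). For (19), use $\|\ell_{g'}-\ell_g\|_2\le C\|g'-g\|_2$ and $\operatorname{var}_gv=\min_c\int(v-c)^2g$.

Finally, $J=o(k)$ uniformly on $\mathcal K_n$, and $w_j=0$ for $j>2k$ when $n$ is large. Riemann sums give

$$\sum_jw_j^2\sim\sum_{j>J}w_j^2\sim2\kappa k,\qquad \sum_{j>J}\lambda_jw_j\sim\kappa k^{\nu+1}/\nu. \tag{20}$$

We write $|v|_*^2=\sum_j(1-w_j)v_j^2$. Then $B_k(g)=2|r|_*^2$ and

$$|v|_*^2\le k^{-\nu}\sum_{j>J}\lambda_jv_j^2. \tag{21}$$

### A.2 Proof of (8)

Write $x\preceq y$ if $x\le C(\log n)^Cy$. Call a term *negligible* if it is $O_p(n^{-\epsilon}\rho_n)$ for some $\epsilon>0$, with the uniformity stated before (8). Such a term is $o_p(\tau_k)$, since $\tau_k\ge\rho_n\sqrt{\kappa/\log n}$.

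*The pilot estimator.* Apply Bernstein's inequality to its $O(m)$ empirical scaling coefficients, and note that $m/n=m^{-\nu}$. For a suitable $C$, with probability tending to one uniformly on $\mathcal G$, no replacement by 1 occurs and

$$\|\widehat g-\Pi_mg\|_\infty\le Cm^{-s/d}\log n.$$

This event is $\mathcal E_n$. We condition on a pilot sample in it throughout A.2–A.4. With $\delta=g-\widehat g$, (15) and (16) give

$$\|\delta\|_2\preceq m^{-s/d},\quad \|\delta\|_\infty\preceq m^{-a/d},\quad \|\widehat g\|_{H^s}\preceq1,\quad \|\widehat r\|_{H^{s_1}}\preceq m^{(s_1-s)/d}. \tag{22}$$

Two quantities will recur. The first is $\|\delta\|_2/\sqrt n\preceq\sqrt m/n$, which is negligible because $m/k_0$ is a negative power of $n$. The second is $m^{-2(s+a)/d}$. It is negligible because $2(s+a)/(2s+d)>4s/(4s+d)$ is equivalent to $a>sd/(4s+d)$.

*The first term of (6).* By (17), replacing $\widehat\theta$ by $\theta^G$ costs $O_p(1/n)$. The sample mean of $\log(\widehat g/g)$ equals $-D(g,\widehat g)+O_p(\|\delta\|_2/\sqrt n)$. Put $u=\delta/\widehat r$ and $\omega=\widehat g^{-2}$. Since $\int\delta=0$, Taylor's formula gives

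$$D(g,\widehat g)=\frac12\|u\|_2^2-\frac16\int\omega\delta^3+O(\|\delta\|_\infty^2\|\delta\|_2^2).$$

All these errors are negligible. Up to negligible terms, therefore,

$$\widehat D_k=\frac1N\sum_{i\le N}\ell_g(X_i)+\frac12\big(U_2-\|u\|_2^2\big)-\frac16\Big(U_3-\int\omega\delta^3\Big). \tag{23}$$

*The cubic term.* Let $\delta_J=\Pi_J\delta$. As $\Pi_J\widehat g=\widehat g$, we have $EV_i=\delta_J$ and $EU_3=\int\omega\delta_J^3$. The function $F=\omega(\delta^2+\delta\delta_J+\delta_J^2)$ satisfies $\|F\|_{H^s}\preceq m^{-a/d}$ by (15), (16) and (22). Hence

$$\Big|\int\omega\delta^3-EU_3\Big|=|\langle\delta-\Pi_J\delta,F-\Pi_JF\rangle|\preceq J^{-\nu}m^{-a/d}=\{\rho_nm^{-2(s+a)/d}\}^{1/2},$$

which is negligible.

For $q=1,2,3$, the Hoeffding kernel of $U_3$ of order $q$ is obtained by centring

$$\int\omega(x)\delta_J(x)^{3-q}\prod_{i=1}^q\Pi_J(x,y_i)\,dx$$

in each argument. Centring does not increase the second moment. For $q=1$ the function is $\Pi_J(\omega\delta_J^2)$, with second moment $O(\|\delta\|_2^2)$. For $q=2,3$ it is $O(J^{q-1})$ and vanishes outside a set of measure $O(J^{1-q})$. Thus

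$$\operatorname{var}U_3\preceq\frac m{n^2}+\frac J{n^2}+\frac{J^2}{n^3}=\rho_n^2\Big(\frac m{k_0}+\frac J{k_0}+\frac mn\Big).$$

The last term of (23) is therefore negligible.

*The quadratic term.* Since $EY_j(X)=u_j$,

$$\frac12\big(U_2-\|u\|_2^2\big)=-\frac12|u|_*^2+\frac1N\sum_i\sum_jw_ju_jZ_j(X_i)+\frac1{N(N-1)}\sum_{i'<i}Q(X_{i'},X_i).$$

The middle term has variance $O(\|u\|_2^2/n)$ and is negligible. For the first term, observe that

$$u-2r=-2\widehat r+(r-\widehat r)^2/\widehat r.$$

By (C2) and (22), $\sum_{j>J}\lambda_j\widehat r_j^{\,2}\preceq(m/J)^{2(s_1-s)/d}$. By (15), $\|(r-\widehat r)^2/\widehat r\|_\lambda\preceq m^{-a/d}$. So (21) gives $|u-2r|_*=O(n^{-\epsilon}k^{-\nu/2})$ for some $\epsilon>0$. Since $|r|_*^2\le Lk^{-\nu}\preceq\rho_n$, the difference $\frac12|u|_*^2-B_k(g)$ is negligible. This proves (8).

### A.3 Proofs of (9) and (10)

We use the martingale method of Hall (1984). Let $Z=(Z_j)_{j\le2k}$, let $\Sigma$ be its covariance matrix, and let $\mathbf W=\operatorname{diag}(w_j)_{j\le 2k}$. By orthonormality and Bessel's inequality,

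$$\Sigma=I+\Delta-vv^{\mathrm T},\qquad \|\Delta\|_{\mathrm{op}}\le\|g/\widehat g-1\|_\infty\to0,\qquad |v|\le C.$$

The Frobenius norm of $\mathbf W^{1/2}\Sigma\mathbf W^{1/2}-\mathbf W$ is thus $o(\sqrt k)$. By (20), $EQ^2=\operatorname{tr}\{(\mathbf W\Sigma)^2\}\sim2\kappa k$. The two sums in $S_n$ are uncorrelated and $N\sim n$, so $\operatorname{var}S_n\sim\tau^2$, where $\tau=\tau_k(g)$.

Put $A=\ell_g-D(g)$, and define

$$Q_1(x)=E\{A(X)Q(x,X)\},\qquad Q_2(x,y)=E\{Q(x,X)Q(y,X)\}=Z(x)^{\mathrm T}\mathbf W\Sigma\mathbf WZ(y).$$

We have $|Z(x)|^2\le Ck$ by (C2), while $\|\Sigma\|_{\mathrm{op}}$ and $\|A\|_\infty$ are bounded. With independent arguments in the expectations, it follows that

$$EA^4+EQ_1^2\le C\sigma^2,\qquad Q_2(x,x)\le Ck,\qquad EQ_2^2\le Ck,\qquad EQ^4\le Ck^3.$$

Now $S_n$ is the sum of the martingale differences

$$\xi_i=\frac{A(X_i)}N+\frac1{N(N-1)}\sum_{i'<i}Q(X_{i'},X_i).$$

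Conditioning on $X_i$ to compute the fourth moment of the sum, we get

$$\sum_iE\xi_i^4\le C\Big(\frac{\sigma^2}{n^3}+\frac{k^3}{n^6}+\frac{k^2}{n^5}\Big).$$

The sum of the conditional variances is

$$\mathcal V=\frac{\sigma^2}N+\sum_i(N-i)\left\{\frac{2Q_1(X_i)}{N^2(N-1)}+\frac{Q_2(X_i,X_i)+2\sum_{i'<i}Q_2(X_{i'},X_i)}{N^2(N-1)^2}\right\}.$$

As $Q_2$ is degenerate, $\operatorname{var}\mathcal V\le C(\sigma^2/n^3+k^2/n^5+k/n^4)$. Also $\tau^4\ge2\kappa\sigma^2k/n^3+\kappa^2k^2/n^4$. Consequently

$$\tau^{-4}\Big(\sum_iE\xi_i^4+\operatorname{var}\mathcal V\Big)\le C\Big(\frac1k+\frac k{n^2}+\frac1n\Big)\longrightarrow0.$$

For a martingale of variance one, the Kolmogorov distance to $N(0,1)$ is at most $C(\sum_iE\xi_i^4+\operatorname{var}\mathcal V)^{1/5}$ (Heyde and Brown 1970). This proves (9).

By (19), $|\sigma(\widehat g)-\sigma(g)|/\sqrt n\le C\|\delta\|_2/\sqrt n+C\tau\|\delta\|_\infty=o(\tau)$. This proves (10).

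### A.4 Proof of Theorem 2.2

By (22), $\sum_{j\le\log n}\lambda_j|\widehat r_j^{\,2}-r_j^2|\preceq m^{-s/d}$. For large $n$ we therefore have

$$\widehat\Lambda\ge L-\sum_{j\le\log n}\lambda_jr_j^2\ge\sum_{j>J}\lambda_jr_j^2.$$

So $0\le B_k(g)\le2\widehat\Lambda k^{-\nu}$ by (21), and (11) follows from Theorem 2.1.

Along an interior sequence, convergence in $H^s$ gives $\widehat\Lambda-\Lambda(g_n)\to0$, and $\Lambda=\Lambda(g_n)$ has a positive limit. The minimiser in (2) satisfies

$$k^{\nu+1}=\frac{4\nu\Lambda n^2\tau_k}{z\kappa}. \tag{24}$$

Since $\sqrt{\kappa k}/n\le\tau_k\le C(n^{-1/2}+\sqrt k/n)$, this implies $k_0/C\le k\le C\max(k_0,n^{3/2})$. The minimiser thus lies in $\mathcal K_n$ for large $n$. By (10), the function minimised by $\widehat k$ is $1+o(1)$ times the function in (2), uniformly on $\mathcal K_n$. Its minimum is $\overline D_n-\underline D_n$, which proves the last assertion.

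### A.5 Proof of Theorem 2.3

Write $g=g_n$ and $r=\sqrt{g_n}$. Let $k$ be the minimiser in (2), and let $\sigma$, $\Lambda$, $R_n$ and $\tau=\tau_k$ refer to $g$. By (24), $k^{-\nu}=O(\tau)$, so $R_n\asymp\tau$. Also $n\tau\to\infty$.

*The prior.* Fix $0<c<1$. Let $\varepsilon_j$ be independent random signs, and put

$$b=\frac{cz}{n\tau},\qquad e=r\{\ell_g-D(g)\},\qquad \zeta=\sum_{j>J}\varepsilon_j\sqrt{bw_j/n}\,\phi_j,$$

$$u=be+\zeta-\langle\zeta,r\rangle r,\qquad g_\varepsilon=g+ru.$$

Since $e\perp r$ and $\|r\|_2=1$, we have $\int g_\varepsilon=1$. Moreover $b\to0$ and $\|be\|_2=b\sigma\le z/\sqrt n$. By (24), $b/n=4c\nu\Lambda k^{-\nu-1}/\kappa$. Hence (20) gives

$$\|\zeta\|_\lambda^2=k^\nu|\zeta|_*^2\sim4c\Lambda,\qquad b\sigma^2+\frac12\|\zeta\|_2^2=b\sigma^2+\frac b{2n}\sum_{j>J}w_j^2+\frac12|\zeta|_*^2\sim cR_n. \tag{25}$$

For nonrandom $v$, the variable $\langle\zeta,v\rangle$ is sub-Gaussian with variance parameter at most $(b/n)\|v\|_2^2$.

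*Membership of $\mathcal G$.* Let $l=\lceil s\rceil$. For every finite $q\ge2$, Khintchine's inequality and (C2) give $\|\zeta\|_q=O_p(k^{-s/d})$ and $\|\zeta\|_{W^{l,q}}=O_p(k^{(l-s)/d})$. Choose $a<a'<s$ and $q>d/(a'-a)$. Interpolation and Sobolev embedding yield

$$\|\zeta\|_{C^a}\le C\|\zeta\|_q^{1-a'/l}\|\zeta\|_{W^{l,q}}^{a'/l}=O_p(k^{(a'-s)/d})=o_p(1).$$

The function $e$ is bounded in $H^s$ and $C^a$. Thus $\|u\|_{C^a}=o_p(1)$ and $\|u-\zeta\|_\lambda=o_p(1)$. In particular, $g_\varepsilon$ is positive with probability tending to one. On that event,

$$r_\varepsilon:=\sqrt{g_\varepsilon}=r+u/2+(u^2/r)F(u/r)$$

for a function $F$ smooth near zero. By (15),

$$\|r_\varepsilon-r\|_{C^a}=o_p(1),\qquad \|r_\varepsilon-r-\zeta/2\|_\lambda=o_p(1). \tag{26}$$

The cross term $\sum_j\lambda_jr_j\zeta_j$ has mean zero and variance at most $Lk^\nu b/n=O(1/k)$. Therefore

$$\|r_\varepsilon\|_\lambda^2=L-(1-c)\Lambda+o_p(1),$$

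and $g_\varepsilon\in\mathcal G$ with probability tending to one.

*Effect on the divergence and the estimator.* We have

$$\int(g_\varepsilon-g)\ell_g=b\sigma^2+\langle\zeta,e\rangle=b\sigma^2+o_p(\tau),\qquad \int t\,(g_\varepsilon-g)=O_p(n^{-1/2}).$$

Next, $\|u-\zeta\|_2=O_p(n^{-1/2})$ and $\|\zeta\|_2^2=O(\tau)$. Hence

$$D(g_\varepsilon,g)=\tfrac12\|u\|_2^2\{1+o_p(1)\}=\tfrac12\|\zeta\|_2^2+o_p(\tau).$$

Convergence of $r$ in $H^s$ and (21) give $|r|_*=o(k^{-\nu/2})$. Combining these facts with (18), (19), (25) and (26), we obtain

$$D(g_\varepsilon)-D(g)=cR_n+o_p(\tau),\quad B_k(g_\varepsilon)=2c\Lambda k^{-\nu}+o_p(\tau),\quad \tau_k(g_\varepsilon)=\tau\{1+o_p(1)\}. \tag{27}$$

Choose sets $\mathcal A_n$ of sign vectors, with probability tending to one, on which $g_\varepsilon\in\mathcal G$ and (27) holds with deterministic $o(\cdot)$ bounds. Let $P_0=P_g^n$, and let $P_1$ be the average of $P_{g_\varepsilon}^n$ over $\mathcal A_n$. By Theorem 2.1 and (27), the statistic $T_n=\{\widehat D_k-D(g)\}/\tau$ satisfies

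$$T_n\to N(0,1)\ \text{ under }P_0,\qquad T_n\to N(cz,1)\ \text{ under }P_1. \tag{28}$$

*The second moment.* Let $\mathcal L_n=dP_1/dP_0$. Let primes denote an independent copy, and let $E$ refer to the unconditioned signs. Since $\int g_\varepsilon g_{\varepsilon'}/g=1+\langle u,u'\rangle$, which is positive on $\mathcal A_n\times\mathcal A_n$,

$$E_0\mathcal L_n^2\le\{1+o(1)\}E\exp(n\langle u,u'\rangle).$$

Here

$$\langle u,u'\rangle=b^2\sigma^2+\langle\zeta,\zeta'\rangle+b\langle e,\zeta+\zeta'\rangle-\langle\zeta,r\rangle\langle\zeta',r\rangle.$$

For fixed $q\ge1$, the sub-Gaussian bounds give

$$E\,\mathrm e^{qn\langle\zeta,\zeta'\rangle}\le\exp\Big(\frac{q^2b^2}2\sum_{j>J}w_j^2\Big),\qquad E\,\mathrm e^{qnb\langle e,\zeta+\zeta'\rangle}\le\exp(q^2nb^3\sigma^2)\to1,$$

$$E\,\mathrm e^{-qn\langle\zeta,r\rangle\langle\zeta',r\rangle}\le E\,\mathrm e^{q^2nb\langle\zeta,r\rangle^2/2}\le(1-q^2b^2)^{-1/2}\to1.$$

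By (20), $nb^2\sigma^2+\frac12b^2\sum_{j>J}w_j^2\to c^2z^2$. Apply Hölder's inequality, and let the exponent of the factor containing $\langle\zeta,\zeta'\rangle$ decrease to one. This yields

$$\limsup_nE_0\mathcal L_n^2\le\exp(c^2z^2). \tag{29}$$

*Conclusion.* Let $G$ be standard normal, $\varphi(x)=\exp(czx-c^2z^2/2)$, and $\varphi_B=\min(\varphi,B)$. Expanding the square and using (28) and (29), we find

$$\limsup_nE_0\{\mathcal L_n-\varphi_B(T_n)\}^2\le E\{\varphi(G)-\varphi_B(G)\}^2.$$

The right side tends to zero as $B\to\infty$. So $\mathcal L_n$ converges in law to $\varphi(G)$ under $P_0$. It is uniformly integrable by (29).

Take $0<c'<c$ and $\mathcal C_n=\{\overline T_n\ge D(g)+c'R_n\}$. Uniform coverage and (27) imply $\liminf P_1(\mathcal C_n)\ge1-\alpha$. With $y=\varphi(cz-z_\alpha)$,

$$P_1(\mathcal C_n)-yP_0(\mathcal C_n)\le E_0(\mathcal L_n-y)_+\longrightarrow1-\alpha-y\,\Phi(z_\alpha-cz).$$

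Thus $\liminf P_0(\mathcal C_n)\ge\Phi(z_\alpha-cz)$. Letting $c\downarrow c'$ proves (12). The statement about length follows by removing the event $\{\underline T_n>D(g)\}$.

### A.6 Proofs of (14) and Theorem 3.1

All bounds below are uniform in $x\in[0,1]$ and in $\theta$ near $\theta_0$. Put $v=(y-x)/h$, $\mathbf D_h=\operatorname{diag}(1,h,\dots,h^{p-1})$ and $\epsilon_n=\{\log n/(nh)\}^{1/2}$.

*Reduction of the equation.* Taylor's formula gives

$$\dot\ell_\theta(y)=\mathbf U(x,\theta)\mathbf D_h\mathbf p(v)+h^p\varrho_x(y),$$

where $\varrho_x$ is bounded for $|v|\le1$ and does not depend on $\theta$. Let $\mathbf q=\mathbf D_h^{-1}\mathbf U(x,\theta)^{-1}\dot\ell_\theta$ and $\bar{\mathbf q}=E_\theta(\mathbf qK_x)/v_\theta$. Then (13) reads

$$(\mathbb P_n-E_\theta)\big[\{\mathbf q-\gamma(v_\theta)\bar{\mathbf q}\}K_x\big]=0.$$

The matrix $I-\gamma(v_\theta)\bar{\mathbf q}e_0^{\mathrm T}$ is bounded, and its determinant tends to $1-\gamma(0)\ne0$. After multiplication by its inverse, the equation becomes

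$$(\mathbb P_n-E_\theta)\Psi_{x,\theta}=0,\qquad \Psi_{x,\theta}(y)=\{\mathbf p(v)+h\mathbf M_x(\theta)\varrho_x(y)\}K(v)/h, \tag{30}$$

where the matrices $\mathbf M_x(\theta)$ are bounded and Lipschitz in $\theta$, uniformly in $x$ and $h$.

Consider the centred sample means of $\mathbf p(v)K(v)/h$ and $\varrho_xK(v)/h$. Bernstein's inequality on a grid of polynomial size, with Lipschitz continuity in $x$, bounds them by $C\epsilon_n$ for all $x$, with probability tending to one. Deleting an observation changes them by $O\{1/(nh)\}$. We work on this event, so the next step applies to all leave-one-out samples simultaneously.

*Linearisation.* Write $\vartheta=\theta-\theta_0$, $\mathbf U_0=\mathbf U(x,\theta_0)$ and $\chi=\psi(\theta)-\psi(\theta_0)-\psi'(\theta_0)^{\mathrm T}\vartheta=O(|\vartheta|^2)$. Then

$$\log\frac{f(y,\theta)}{g(y)}=\mathbf b^{\mathrm T}\mathbf p(v)+h^p\vartheta^{\mathrm T}\varrho_x(y),\qquad \mathbf b=\mathbf D_h(\mathbf U_0^{\mathrm T}\vartheta-\chi e_0).$$

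The map $\vartheta\mapsto\mathbf D_h^{-1}\mathbf b$ is a diffeomorphism near zero, uniformly in $x$. Hence $|\mathbf b|\le C|\vartheta|\le C'h^{1-p}|\mathbf b|$, and

$$h^p\vartheta=h^p(\mathbf U_0^{\mathrm T})^{-1}\mathbf D_h^{-1}\mathbf b+O(h|\vartheta||\mathbf b|),$$

where the matrix multiplying $\mathbf b$ is $O(h)$. Expanding $f(y,\theta)/g(y)$ in (30) gives

$$\mathbf A_x\mathbf b=(\mathbb P_n-E_g)\Psi_{x,\theta_0}+O\{|\mathbf b|^2+h|\vartheta|(|\mathbf b|+\epsilon_n)\}. \tag{31}$$

Here $\mathbf A_x=g(x)\int_{-x/h}^{(1-x)/h}\mathbf p\mathbf p^{\mathrm T}K+O(h)$ is nonrandom and has a bounded inverse.

Since $h^{1-p}\epsilon_n\to0$, each ball $|\mathbf b|\le C\epsilon_n$ eventually lies in the range of this parametrisation. For large $C$, Brouwer's theorem applied to (31) gives a root in that ball. Conversely, (31) forces $|\mathbf b|=O(\epsilon_n)$ at every root with $|\vartheta|$ sufficiently small.

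At such a root the remainder in (31) is $O(h^{2-p}\epsilon_n^2)$, because $p\ge2$. This is $o(\sqrt{h/n})$ by the bandwidth condition. With $\Gamma(x,y)=e_0^{\mathrm T}\mathbf A_x^{-1}\Psi_{x,\theta_0}(y)$, we conclude that

$$\log\{\widehat g^L(x)/g(x)\}=e_0^{\mathrm T}\mathbf b=(\mathbb P_n-E_g)\Gamma(x,\cdot)+o\big(\sqrt{h/n}\big). \tag{32}$$

A change of variables and the symmetry of $K$ give, uniformly in $y$,

$$\bar\Gamma(y):=\int\Gamma(x,y)g(x)\,dx=1+W(y/h)+W\{(1-y)/h\}+O(h). \tag{33}$$

*The two estimators.* Both $\widehat g^L$ and $f(\cdot,\widehat\theta^G)$ are uniformly within $O_p(\epsilon_n)$ of $g$. Therefore

$$\widehat D_{1n}=\int\widehat g^L-1+O_p(\epsilon_n^2)=\int g\log\frac{\widehat g^L}g+O_p(\epsilon_n^2)=(\mathbb P_n-E_g)\bar\Gamma+o_p\big(\sqrt{h/n}\big).$$

For the second estimator, (17) and $|\widehat\theta^G_{-i}-\widehat\theta^G|\le C/n$ show that replacing $f(X_i,\widehat\theta^G_{-i})$ by $g(X_i)$ costs $O_p(1/n)$. By (32),

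$$\widehat D_{2n}=\frac1{n(n-1)}\sum_{i\ne j}\Big\{\Gamma(X_i,X_j)-\int\Gamma(X_i,y)g(y)\,dy\Big\}+o_p\big(\sqrt{h/n}\big).$$

The linear projection of this U-statistic is $(\mathbb P_n-E_g)\bar\Gamma$. Its degenerate part has variance $O(n^{-2}h^{-1})=o(h/n)$. The $O(h)$ term in (33) contributes $O_p(h/\sqrt n)$. This proves (14).

The summands in (14) are bounded, with variance $h\{g(0)+g(1)\}\int_0^2W^2+o(h)$. As $nh\to\infty$, Lindeberg's theorem gives the stated limit.

*Positivity of the variance.* For $1<y<2$, the identity $\mathbf N_x^{-1}-\mathbf N_1^{-1}=\mathbf N_x^{-1}(\mathbf N_1-\mathbf N_x)\mathbf N_1^{-1}$ yields

$$W(y)=\int_{y-1}^1\int_{-1}^{-x}\{e_0^{\mathrm T}\mathbf N_x^{-1}\mathbf p(v)\}\{\mathbf p(v)^{\mathrm T}\mathbf N_1^{-1}\mathbf p(y-x)\}K(v)K(y-x)\,dv\,dx.$$

Let $\Theta(v,v')=\mathbf p(v)^{\mathrm T}\mathbf N_1^{-1}\mathbf p(v')$. As $y\uparrow2$, the two expressions in braces converge uniformly to $\Theta(0,-1)$ and $\Theta(-1,1)$. Let $\pi_j$ be the orthogonal polynomials for $K$. By the Christoffel–Darboux formula, $(v-v')\Theta(v,v')$ is a nonzero multiple of

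$$\pi_p(v)\pi_{p-1}(v')-\pi_{p-1}(v)\pi_p(v').$$

The polynomials $\pi_p$ and $\pi_{p-1}$ have opposite parity, no common zero, and no zero at $\pm1$. Both limits are therefore nonzero. So $W(y)\ne0$ for all $y<2$ sufficiently close to 2, and $\int_0^2W^2>0$.
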